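# A Sharp Smoothness Threshold for Bayesian Consistency with the Supremum Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ho and Walker showed that Kullback–Leibler support gives consistency in the supremum metric when the Fourier transforms of the densities in the model decay uniformly with order $\beta>1$. We show that this threshold cannot be lowered, even for standard random Fourier series priors. Let the $j$th Fourier coefficient of a density on the circle, or of its logarithm, be $|j|^{-\beta}\xi_j$. The $\xi_j$ are independent copies of a centered sub-exponential variable whose density is bounded, and is continuous and positive near zero. For every non-Gaussian law of this kind we find a true density, in the Kullback–Leibler support and as smooth as the prior draws, with the following properties. If $1/2<\beta\le1$, the posterior is inconsistent in the supremum metric. If $\beta>1$, its exact $\mathbb L_r$ rate is $n^{-(\beta-1+1/r)/(2\beta)}$ for $2\le r\le\infty$, so the polynomially suboptimal upper bounds of Giné and Nickl are attained. When the $\xi_j$ have nonzero third moment, the true density can be taken to be uniform.

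*Keywords:* Random Fourier series, posterior inconsistency, lower bounds for contraction rates, Lindeberg method.

## 1 Introduction

The theory of Bayesian consistency starts from a theorem of Schwartz (1965). Let $X_1,X_2,\dots$ be independent with law $P_0$ and density $f_0$. Let $\Pi$ be a prior on densities and $\Pi_n$ the posterior given $X_{1:n}$. If

$$\Pi\big(D(f_0,f)<\varepsilon\big)>0\quad\text{for all }\varepsilon>0,\tag{1}$$

where $D(f_0,f)=\int f_0\log(f_0/f)$, then $\Pi_n$ concentrates almost surely on weak neighborhoods of $f_0$. Stronger metrics need more, as the counterexample of Barron et al. (1999) shows. For the $\mathbb L_1$ metric, additional conditions were given in that paper, by Ghosal et al. (1999) and by Walker (2004).

Building on Chae and Walker (2017), Ho and Walker (2022) reached the supremum metric through

$$\|f-f_0\|_\infty\le\|f-f_R\|_\infty+\|f_R-f_{0,R}\|_\infty+\|f_{0,R}-f_0\|_\infty,\tag{2}$$

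where $f_R$ retains the frequencies of $f$ in $[-R,R]^d$. Weak consistency controls the middle term, and they assume that the last is $O(1/R)$. The first is uniformly small over their ordinary smooth class $\mathcal O_{\beta,\sigma}$, defined by

$$|\widehat f(t)|\le c\prod_{k=1}^d\big(1+\sigma^2|t_k|^\beta\big)^{-1},\tag{3}$$

provided that $\beta>1$. They also consider a random $\sigma$ with a sample size dependent prior. We keep $\sigma$ fixed, which is the most favorable case for consistency.

The requirement $\beta>1$ comes from adding the absolute values of the high frequencies, as though they were all in phase. This looks wasteful. A Fourier series with independent centered coefficients of size $|j|^{-\beta}$ is already continuous for $\beta>1/2$, and is Hölder of every order below $\alpha=\beta-1/2$. For such a prior one might expect consistency whenever $\beta>1/2$, at about the minimax rate $n^{-\alpha/(2\alpha+1)}$.

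We show that the posterior puts the frequencies in phase by itself. Suppose that the coefficient law is not Gaussian and meets the mild conditions of Definition 1. Theorem 1 gives a true density, as smooth as the prior draws and satisfying (1), at which supremum consistency holds if and only if $\beta>1$. For $\beta>1$ the exact $\mathbb L_r$ rate at this density is

$$\varepsilon_{n,r}=n^{-(\beta-1+1/r)/(2\beta)}=n^{-(\alpha-1/2+1/r)/(2\alpha+1)},\qquad 2\le r\le\infty.\tag{4}$$

Uniform and Laplace coefficients are covered. For coefficients with nonzero third moment, all of this happens at $f_0\equiv1$.

The rates (4) are the upper bounds of Giné and Nickl (2011). They left open whether the loss for $r>2$ is real, and conjectured that it cannot be substantially reduced without conjugacy. Castillo (2014) then obtained minimax supremum rates for non-conjugate wavelet and histogram priors, including uniform wavelet coefficients in white noise. Adaptive results are due to Hoffmann et al. (2015) and Naulet (2022). In the trigonometric basis, by contrast, the conjectured loss occurs for every non-Gaussian law in Definition 1. In white noise we also show that the Gaussian law avoids it, up to a factor $n^\epsilon$, at the true functions we consider.

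Earlier lower bounds have other causes. Those of Castillo (2008) come from a lack of prior mass. Those of Hoffmann et al. (2015) limit how quickly posterior tail probabilities can decay. The closest is that of Arbel et al. (2013), who found a polynomial loss in the pointwise risk of an adaptive sieve prior over Sobolev balls. Our priors involve no truncation or model selection, and the loss can occur at a constant density.

Nonlinear operations on Fourier coefficients are known to damage uniform convergence; see Körner (1996) and Temlyakov (1998) for thresholding. The mechanism here is related. About $K=n^{1/(2\beta)}$ frequencies are influenced by both the prior and the data. Non-Gaussian shrinkage leaves in each a bias of order $n^{-1/2}$, and these biases need not average to zero. They then add up to a spike of width $1/K$ and height $K/\sqrt n$, which vanishes only if $\beta>1$.

The main difficulty is that for $\beta\le1$ the spike itself invalidates the Gaussian approximation to the likelihood. We show that a spike of one prescribed sign is already preferred to no spike. For such spikes a one-sided comparison with white noise remains valid.

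Section 2 defines the priors and studies a single coefficient. Section 3 carries out the argument in white noise. Section 4 transfers it to density estimation and to the class (3), and Section 5 discusses the scope of the results.

## 2 Assumptions and Initial Results

We work on the circle $\mathbb R/\mathbb Z$ and return to $\mathbb R^d$ in Corollary 1. For $j\ge1$ put $e_j(x)=\sqrt2\cos(2\pi jx)$ and $e_{-j}(x)=\sqrt2\sin(2\pi jx)$. Fix $\beta>1/2$, and for a sequence $\xi=(\xi_j)_{j\neq0}$ write

$$h_\xi=\sum_{j\ne0}|j|^{-\beta}\xi_je_j .$$

The letters $c,C$ denote positive constants, not depending on $n$, which may change from line to line.

**Definition 1.** A density $p$ on $\mathbb R$ is *admissible* if it is bounded, has mean zero, satisfies $\int e^{\kappa|x|}p(x)\,dx<\infty$ for some $\kappa>0$, and is continuous and positive on $[-2b,2b]$ for some $b\in(0,1]$. Let the $\xi_j$ be independent with density $p$.

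(1) The *linear prior* is the law of $f=1+h_\xi$, conditioned on $\min f>0$.

(2) The *exponential prior* is the law of $f=e^{h_\xi}/\int e^{h_\xi}$.

We write $m_k=\int x^kp(x)\,dx$. The centered uniform, Laplace, logistic and normal densities are admissible. So is the triangular density

$$p(x)=2(2/3-x),\qquad -1/3\le x\le 2/3,\tag{5}$$

which has $m_3=1/135$.

For a random variable $V$ let $|V|_k=(E|V|^k)^{1/k}$. For independent centered $V_j$ and $k\ge2$, the Marcinkiewicz–Zygmund inequality gives

$$\Big|\sum V_j\Big|_k\le C_k\Big(\sum|V_j|_k^2\Big)^{1/2}.\tag{6}$$

**Lemma 1.** *For independent centered $V_j$ and $k\geq2$,*

$$\Big|\,\big\|\textstyle\sum_jV_je_j\big\|_\infty\Big|_k\le C_k\displaystyle\sum_{l\ge0}2^{l/k}\Big(\sum_{2^l\le|j|<2^{l+1}}|V_j|_k^2\Big)^{1/2}.$$

*Proof.* A trigonometric polynomial $P$ of degree at most $N$ satisfies Nikolskii's inequality $\|P\|_\infty\le CN^{1/k}\|P\|_k$. Apply it to each dyadic block, and then use (6) at each point of the circle. ∎

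Taking $k$ large and using the Borel–Cantelli lemma, we see that the part of $h_\xi$ with $|j|>R$ almost surely has supremum norm $O(R^{-a})$ for every $a<\beta-1/2$. Hence $h_\xi$ is Hölder of every order below $\beta-1/2$.

**Assumption on $f_0$:** Let $\mu$ be a probability measure on $[-b,b]$ with mean zero and an atom at zero, and let the $\zeta_j$ be independent with law $\mu$. The true density is $f_0=1+h_\zeta$ for the linear prior and $f_0=e^{h_\zeta}/\int e^{h_\zeta}$ for the exponential prior. The sequence $\zeta$ is drawn once and then held fixed. In Section 4 we also require $\|h_\zeta\|_\infty\le\eta$ for a small constant $\eta$. The choice $\mu=\delta_0$ gives $f_0\equiv1$.

The tail estimate above also applies to $h_\zeta$. Since finitely many coefficients can be controlled independently of the tail, the event $\|h_\zeta\|_\infty\le\eta$ has positive probability for every $\eta>0$. For the same reason, $h_\xi$ falls with positive probability in every uniform neighborhood of $0$, and of almost every $h_\zeta$. Thus the linear prior is well defined, and (1) holds for both priors.

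Now consider one coefficient. For $\lambda>0$, $|z|\le b$ and $w\in\mathbb R$, define

$$N_\lambda(z,w)=\int e^{wy-y^2/2}p(z+y/\lambda)\,dy,\qquad Q_{\lambda,z,w}(dy)=\frac{e^{wy-y^2/2}p(z+y/\lambda)}{N_\lambda(z,w)}\,dy .$$

If the true value is $z$ and we observe $z+w/\lambda$ in normal noise of variance $\lambda^{-2}$, then $Q_{\lambda,z,w}$ is the posterior law of the scaled error $\lambda(\xi-z)$. With $\zeta_1\sim\mu$ and an independent standard normal $Z$, put

$$\Lambda_\lambda(t)=E\log\frac{N_\lambda(\zeta_1,Z+t)}{N_\lambda(\zeta_1,Z)},\qquad\text{so that}\qquad\Lambda_\lambda'(t)=E\int y\,Q_{\lambda,\zeta_1,Z+t}(dy).$$

Part (a) of the next lemma justifies the differentiation. We also set $\Lambda_\infty(t)=t^2/2$.

**Lemma 2.** *Let $p$ be admissible.*

*(a) For $k\ge1$, $\int|y|^k\,dQ_{\lambda,z,w}\le C_k\min(1,\lambda)^k(1+|w|)^{2k}$, uniformly in $\lambda$, $w$ and $|z|\le b$.*

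*(b) $\Lambda'_\lambda(t)$ is continuous on $(0,\infty]\times\mathbb R$ and strictly increasing in $t$.*

*(c) For $|t|\le T$, $|\Lambda_\lambda(t)|+|\Lambda'_\lambda(t)|\le C_T\min(1,\lambda^2)$.*

*(d) $\Lambda'_\lambda$ has a unique zero, which is a bounded continuous function of $\lambda\in(0,\infty]$.*

*Proof.* (a) For $|y|\ge8(1+|w|)$ we have $wy-y^2/2\le-|w|-y^2/4$. If $\lambda\ge1$, integrating over $|y|\le b$ gives $N_\lambda(z,w)\ge ce^{-|w|}$. Since $p$ is bounded, splitting the integral at $8(1+|w|)$ bounds the moment by $C_k(1+|w|)^k$.

If $\lambda<1$, write $y=\lambda(x-z)$ and integrate against $e^{wy-y^2/2}p(x)\,dx$. This measure has total mass at least $ce^{-\lambda|w|}$. The same splitting gives $C_k(1+|w|)^k$, which suffices when $\lambda|w|>\kappa/2$. Otherwise the moment is at most $C\lambda^k\int|x-z|^ke^{\kappa|x-z|/2}p(x)\,dx\le C_k\lambda^k$.

(b) The mean of $Q_{\lambda,z,w}$ is continuous in $(\lambda,w)$ by dominated convergence. We use the variable $x$ at finite $\lambda$ and the variable $y$ at $\lambda=\infty$, where the limit law is $N(w,1)$. Part (a) lets us take expectations. The derivative of the mean in $w$ is a positive variance.

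(c) In the variable $x$, the weight is proportional to $e^\theta p(x)$, where $\theta=\lambda wx+\lambda^2(zx-x^2/2)$. For small $\lambda$ and $\lambda|w|\le\kappa/4$,

$$e^\theta=1+\lambda wx+O\big(\lambda^2(1+|w|)^2(1+|x|)^4e^{\kappa|x|/2}\big).$$

Also $\int e^\theta p\ge e^{-\lambda^2m_2/2}$ by Jensen's inequality. The weighted mean of $x$ is therefore $\lambda wm_2+O(\lambda^2(1+|w|)^2)$. By (a) and the normal tail bound, the event $\lambda|Z+t|>\kappa/4$ contributes less than any power of $\lambda$. Since $E\zeta_1=0$,

$$\Lambda'_\lambda(t)=m_2\lambda^2t+O(\lambda^3)\qquad(\lambda\to0),\tag{7}$$

uniformly for $|t|\le T$. Together with (a) and $\Lambda_\lambda(0)=0$, this proves (c).

(d) As $w\to\pm\infty$, the mean of $Q_{\lambda,z,w}$ tends monotonically to the endpoints of its support, which contains $[-\lambda b,\lambda b]$. So $\Lambda_\lambda'$ takes both signs. By (b) its zero is unique and continuous in $\lambda$. By (7) the zero lies in $[-1,1]$ for small $\lambda$. ∎

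**Definition 2.** The pair $(p,\mu)$ is *biased* if $\Lambda_\lambda'(0)\neq0$ for some $\lambda>0$.

Part (2) of the next result is a version of the principle that linear posterior means characterize conjugate priors (Diaconis and Ylvisaker, 1979).

**Proposition 1.** *Let $p$ be admissible.*

*(1) If $m_3\ne0$, then $(p,\delta_0)$ is biased.*

*(2) If $p$ is not normal, then $(p,\mu)$ is biased for some $\mu$ supported on at most three points. If $p$ is normal, no pair $(p,\mu)$ is biased.*

*Proof.* (1) Let $G(w)=\int e^{\lambda wx-\lambda^2x^2/2}p(x)\,dx$, so that $-\lambda^2m_2/2\le\log G(w)\le w^2/2$. Gaussian integration by parts gives

$$\Lambda_\lambda'(0)=E(\log G)'(Z)=E[Z\log G(Z)].$$

Let $H_k$ be the monic Hermite polynomials. For small $\lambda$ and $|w|\le\lambda^{-1/2}$, Taylor's theorem gives

$$\log G(w)=\sum_{k=2}^5\frac{m_k\lambda^k}{k!}H_k(w)-\frac{m_2^2\lambda^4}{8}H_2(w)^2-\frac{m_2m_3\lambda^5}{12}H_2(w)H_3(w)+O\big(\lambda^6(1+|w|)^6\big).$$

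The event $|Z|>\lambda^{-1/2}$ contributes less than any power of $\lambda$. We have $E[ZH_k(Z)]=0$ for $k\ge2$, $E[ZH_2(Z)^2]=0$ and $E[ZH_2(Z)H_3(Z)]=6$. Hence $\Lambda_\lambda'(0)=-m_2m_3\lambda^5/2+O(\lambda^6)$, which is nonzero for small $\lambda$.

(2) Let $\phi$ be the standard normal density and $g=p*\phi$. The mean of $Q_{1,z,w}$ is $w+(\log g)'(z+w)$. Thus $(\log g)'$ has polynomial growth by Lemma 2(a), and

$$\Lambda_1'(0)=\int B\,d\mu,\qquad B=(\log g)'*\phi .$$

Suppose that this vanishes for every allowed $\mu$ on at most three points. Then $B(0)=0$, and $B(z_1)/z_1=B(z_2)/z_2$ whenever $-b\le z_1<0<z_2\le b$. Since $B$ is real analytic, it is linear on $\mathbb R$. Convolution with $\phi$ is injective on functions of polynomial growth, so $(\log g)'$ is linear and $g$ is normal. Taking characteristic functions shows that $p$ is normal.

Conversely, for normal $p$ the mean of $Q_{\lambda,z,w}$ is linear in $(z,w)$, so $\Lambda'_\lambda(0)=0$. ∎

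## 3 Illustration

We first study white noise, where the posterior is a product measure. The estimates (10), (12) and (13) obtained here are the ones needed for density estimation.

Suppose that we observe $|j|^{-\beta}\zeta_j+Z_j/\sqrt n$ for all $j\ne0$, with independent standard normal $Z_j$. Put

$$K=n^{1/(2\beta)},\qquad\lambda_j=(K/|j|)^\beta,\qquad u=h_\xi-h_\zeta=n^{-1/2}\sum_jy_je_j .$$

Then $y_j=\lambda_j(\xi_j-\zeta_j)$, $\varepsilon_{n,r}=K^{1-1/r}/\sqrt n$ and $\sum_j\min(1,\lambda_j^2)\le CK$.

Let $\nu$ be the law of $u$ given $\zeta$, with no conditioning on positivity, and let $W(u)=\sum_jZ_j\langle u,e_j\rangle$. The posterior $\Gamma_n$ is the normalization of

$$\mathcal G_n(A)=\int_A\exp\big(\sqrt n\,W(u)-n\|u\|_2^2/2\big)\,\nu(du).$$

Under $\Gamma_n$ the $y_j$ are independent with laws $Q_{\lambda_j,\zeta_j,Z_j}$.

**Proposition 2.** *Let $p$ be admissible and $\beta>1/2$. For almost every $\zeta$, the following limits hold in probability.*

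*(1) If $(p,\mu)$ is not biased, in particular if $p$ is normal, then $\Gamma_n(\|u\|_\infty>n^\epsilon\varepsilon_{n,2})\to0$ for every $\epsilon>0$.*

*(2) If $(p,\mu)$ is biased, there is $c>0$ such that $\Gamma_n(\|u\|_r\le c\,\varepsilon_{n,r})\to0$ for all $2\le r\le\infty$.*

We use exponential tilting, as in Cramér's theorem. For each $n$ let $(t_j)$ be a non-random sequence with finitely many nonzero terms, bounded by a constant $T$. Let $\Gamma_n^t$ be the product measure obtained on replacing $Z_j$ by $Z_j+t_j$. Then

$$\Gamma_n(A)=\int_A\exp\Big(\Psi_n-\sum_jt_jy_j\Big)d\Gamma_n^t,\qquad\Psi_n=\sum_j\log\frac{N_{\lambda_j}(\zeta_j,Z_j+t_j)}{N_{\lambda_j}(\zeta_j,Z_j)}.\tag{8}$$

Define the non-random function $S_n=n^{-1/2}\sum_j\Lambda'_{\lambda_j}(t_j)e_j$. This series converges absolutely by Lemma 2(c).

**Lemma 3.** *There is a constant $M$ such that the following holds for almost every $\zeta$ and every $\epsilon>0$. Draw $(Z_j)$, and then draw $u$ from $\Gamma_n^t$. With probability tending to one,*

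$$\Big|\Psi_n-\sum_j\Lambda_{\lambda_j}(t_j)\Big|\le\epsilon K,\qquad\Big|\sum_jt_j\big(y_j-\Lambda'_{\lambda_j}(t_j)\big)\Big|\le\epsilon K,$$

$$n\|u\|_2^2\le MK,\qquad\|u-S_n\|_\infty\le n^\epsilon\varepsilon_{n,2}.$$

*Proof.* Regard $\zeta$ as random too. The triples $(\zeta_j,Z_j,y_j)$ are then independent, and $Ey_j=\Lambda'_{\lambda_j}(t_j)$. By Lemma 2(a), $|y_j|_k\le C_k\min(1,\lambda_j)$ for every $k$. The $j$th term of $\Psi_n$ obeys the same bound, since it is the integral of the mean of $Q_{\lambda_j,\zeta_j,Z_j+t}$ over $t$ from $0$ to $t_j$.

By (6), the centered versions of $\Psi_n$, $\sum t_jy_j$ and $\sum y_j^2$ have $|\cdot|_k$ norms $O(\sqrt K)$. Also $E\sum y_j^2\le CK$. For $1/k<\beta-1/2$, Lemma 1 gives

$$\big|\,\|u-S_n\|_\infty\big|_k\le\frac{C_k}{\sqrt n}\sum_{l\geq0}2^{l/k+l/2}\min\{1,(K/2^l)^\beta\}\le C_kK^{1/k}\varepsilon_{n,2}.$$

Markov's inequality with large $k$ shows that the four failure probabilities are summable in $n$. Their conditional versions given $\zeta$ are therefore summable for almost every $\zeta$. It suffices to consider rational $\epsilon$. ∎

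*Proof of Proposition 2(1).* Take $t=0$ in Lemma 3. If the pair is not biased, then $S_n=0$. ∎

For the rest of this section let $(p,\mu)$ be biased. For $v\in\mathbb R$ write $\Lambda(v,t)=\Lambda_{|v|^{-\beta}}(t)$, and let $\tau(v)$ be its minimizer in $t$. By Lemma 2, $\tau$ is even, bounded and continuous, and $\tau(0)=0$. Moreover $\tau(v_0)\ne0$ for some $v_0>0$. Hence

$$I=-\int_{\mathbb R}\Lambda(v,\tau(v))\,dv\in(0,\infty).\tag{9}$$

The bounds (10), (12) and (13) below hold for almost every $\zeta$, with probability tending to one over $(Z_j)$.

**Step 1:** We bound the probability that there is no spike. For every $\gamma>0$ there is $c>0$ such that

$$\Gamma_n(\|u\|_r\le c\,\varepsilon_{n,r})\le e^{-(I-\gamma)K},\qquad2\le r\le\infty.\tag{10}$$

Taking $\gamma=I/2$ then proves Proposition 2(2).

By Lemma 2(c) and dominated convergence, there is a smooth $\psi$, compactly supported in $\mathbb R\setminus\{0\}$, with $\int\Lambda(v,\psi(v))\,dv<-I+\gamma/4$. Take $t_j=\psi(j/K)$. Convergence of Riemann sums and Lemma 3 give $\Psi_n\le-(I-\gamma/2)K$.

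Let $g_n=\sum t_je_j$. Summing by parts twice gives $|g_n(x)|\le CK(1+K|x|)^{-2}$ for $|x|\le1/2$. Thus $\|g_n\|_1\le C$ and $\|g_n\|_\infty\le CK$. By Hölder's inequality,

$$\Big|\sum_jt_jy_j\Big|=\sqrt n\,|\langle g_n,u\rangle|\le C\sqrt n\,K^{1/r}\|u\|_r .$$

On the event in (10) this is at most $CcK$. Choose $c\le\gamma/(2C)$ and apply (8).

**Step 2:** Fix a sign $s\in\{-1,1\}$. We show that a spike of sign $s$ is exponentially more probable than no spike.

**Step 2.1:** We first choose its shape. Let $\chi(v)=(1-|v|)_+$, and for $0<\omega<v_0/2$ put

$$a(v)=s\,\chi\Big(\frac v\omega\Big)-\frac{\operatorname{sgn}\tau(v_0)}2\Big\{\chi\Big(\frac{v-v_0}\omega\Big)+\chi\Big(\frac{v+v_0}\omega\Big)\Big\}.$$

The Fourier transform of $sa$ is that of $\chi(\cdot/\omega)$ multiplied by one plus or minus a cosine, so it is nonnegative. Poisson summation gives $s\sum_{k\in\mathbb Z}a(k/K)e^{2\pi ikx}\ge0$, that is,

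$$s\sum_{j\ge1}a(j/K)e_j\ge-1/\sqrt2 .\tag{11}$$

Since $\tau$ is continuous and $\tau(0)=0$, we have $\int_0^\infty a\tau=-\omega|\tau(v_0)|/2+o(\omega)$. Fix $\omega$ so that this integral is negative.

For $\delta>0$, define $t_\delta(v)$ by $\partial_t\Lambda(v,t_\delta(v))=\delta a(v)$ when $v\ge0$, and put $t_\delta(v)=\tau(v)$ when $v<0$. For each $\epsilon>0$, the two functions $\partial_t\Lambda(v,\tau(v)\pm\epsilon)$ have opposite signs and are bounded away from zero on $[0,2v_0]$. Also $a=0$ beyond $2v_0$. Hence $t_\delta$ exists for small $\delta$, is continuous except at $0$, and tends uniformly to $\tau$ as $\delta\to0$.

Fix $\delta$ so small that $\int_0^\infty a\,t_\delta<0$. Since $\Lambda(v,t_\delta(v))\ge\Lambda(v,\tau(v))$,

$$J:=\int_{\mathbb R}\big\{t_\delta\,\partial_t\Lambda(v,t_\delta)-\Lambda(v,t_\delta)\big\}\,dv\le I+\delta\int_0^\infty a\,t_\delta<I .$$

**Step 2.2:** Let $N=n^{1/(2\beta-1)}$, so that $N/K\to\infty$. Take $t_j=t_\delta(j/K)$ for $|j|\le N$, and $t_j=0$ otherwise. The terms of $S_n$ with $|j|>N$ have total supremum norm at most

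$$Cn^{-1/2}\sum_{|j|>N}\lambda_j^2\le Cn^{-1/2}.$$

For large $n$, the other terms sum to $\delta n^{-1/2}\sum_{j\ge1}a(j/K)e_j$. By (11),

$$sS_n\ge-Cn^{-1/2},\qquad\|S_n\|_\infty\le CK^{1-\beta}=o(\sqrt K).$$

With $M$ from Lemma 3, define

$$B_n=\{u:\ \|u-S_n\|_\infty\le1/\log n,\ \ n\|u\|_2^2\le MK\}.$$

By Lemma 2(c) and dominated convergence,

$$K^{-1}\sum_j\big\{t_j\Lambda'_{\lambda_j}(t_j)-\Lambda_{\lambda_j}(t_j)\big\}\to J.$$

For small $\epsilon$, Lemma 3 therefore gives a subset of $B_n$, of $\Gamma_n^t$ probability at least $1/2$, on which the exponent in (8) is at least $-(J+3\epsilon)K$. Hence, for every $\gamma>0$,

$$\Gamma_n(B_n)\ge e^{-(J+\gamma)K}.\tag{12}$$

**Step 3:** We control large $\mathbb L_2$ errors. There is a constant $C_0$ such that

$$\Gamma_n(n\|u\|_2^2>x)\le e^{C_0K-x/4}\quad\text{for all }x>0.\tag{13}$$

Let $\widetilde Q$ be the probability measure proportional to $e^{y^2/4}Q_{\lambda,z,w}(dy)$. Under $\widetilde Q$, the variable $y/\sqrt2$ has law $Q_{\lambda/\sqrt2,z,\sqrt2w}$. Jensen's inequality and Lemma 2(a) give

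$$\log\int e^{y^2/4}dQ_{\lambda,z,w}=-\log\int e^{-y^2/4}d\widetilde Q\le\frac14\int y^2d\widetilde Q\le C\min(1,\lambda^2)(1+|w|)^4 .$$

By Chebyshev's inequality, $\sum_j\min(1,\lambda_j^2)(1+|Z_j|)^4\le CK$ with probability tending to one. Markov's inequality for $\exp(\sum y_j^2/4)$ now gives (13).

## 4 General Theory

We return to independent observations from $f_0$.

**Theorem 1.** *Let $\beta>1/2$, let $p$ be admissible, and let $\Pi$ be the linear or the exponential prior. Suppose that $(p,\mu)$ is biased. There are constants $\eta,c,C>0$ such that, for almost every $\zeta$ in the positive probability event $\|h_\zeta\|_\infty\le\eta$, the density $f_0$ satisfies (1) and the following holds.*

*(1) (Inconsistency) If $1/2<\beta\le1$, then*

$$\Pi_n\big(\|f-f_0\|_\infty\le c\big)\to0\quad\text{a.s. }P_0^\infty .$$

*(2) (Exact rates) If $\beta>1$, then for every $2\le r\le\infty$,*

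$$\Pi_n\big(c\,\varepsilon_{n,r}\le\|f-f_0\|_r\le C\,\varepsilon_{n,r}\big)\to1\quad\text{a.s. }P_0^\infty .$$

*A suitable $\mu$ exists for every non-normal admissible $p$. If $m_3\ne0$, the conclusions hold at $f_0\equiv1$.*

In the setting of Ho and Walker this has the following consequence.

**Corollary 1.** *Let $d\ge1$, $\sigma>0$ and $0<\beta\le1$. There are a prior on $\mathcal O_{\beta,\sigma}$, not depending on $n$ and with a single constant in (3), and a density $f_0\in\mathcal O_{\beta,\sigma}$, with the following properties. Condition (1) holds, $f_{0,R}=f_0$ for all $R\ge\pi$, and the posterior is almost surely $\mathbb L_1$ consistent. Yet $\Pi_n(\|f-f_0\|_\infty\le c)\to0$ almost surely for some $c>0$.*

The proofs need a comparison between the two experiments. Let $f_u$ be the density associated with $h_\zeta+u$, and let $\ell_u=\log(f_u/f_0)$. As a law for $u$, the posterior $\Pi_n$ is the normalization of

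$$\mathcal L_n(A)=\int_A\exp\Big(\sum_{i=1}^n\ell_u(X_i)\Big)\nu(du).$$

For the linear prior the integral is restricted to $\min f_u>0$. From now on take $s=1$ for the linear prior and $s=-1$ for the exponential prior. With this choice, a spike of sign $s$ costs essentially no more likelihood than it does in white noise.

To prove this we use Lindeberg's replacement method. It was applied to logarithms of partition functions by Chatterjee (2005) and by Korada and Montanari (2011).

**Lemma 4.** *There are absolute constants $\eta_0,c_1,C_1>0$ with the following property. Let $\|h_\zeta\|_\infty\le\eta\le\eta_0$ and $5/\eta^2\le L\le2n\eta^2$. Let $A,B$ be Borel sets of continuous functions with integral zero, such that $\nu(B)>0$ and*

- *$n\|u\|_2^2\le L$ and $\|u\|_\infty^2\le L$ for $u\in A\cup B$;*
- *$\|u\|_\infty\le\eta$ for $u\in A$;*
- *$su\ge-\eta$ and $\|u-u'\|_\infty\le2\eta$ for $u,u'\in B$.*

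*If $\Gamma_n(A)\le e^{-\Delta}\Gamma_n(B)$ with probability at least $1/2$, then*

$$P_0^n\big(\Pi_n(A)>e^{-\Delta+C_1\eta L}\big)\le4\exp(-c_1\eta^2\sqrt L).$$

*Proof.* We may assume that $\nu(A)>0$. All constants in this proof are absolute. Put $\rho^2=L/n\le2\eta^2$, and note that $f_0=1+O(\eta)$ uniformly. Let $F$ be either $A$ or $B$. For a probability measure $Q$ on $F$, write

$$\bar u=\int u\,dQ,\qquad V=\int\|u-\bar u\|_2^2\,dQ=\int\|u\|_2^2\,dQ-\|\bar u\|_2^2 .$$

*One Gaussian observation.* We claim that

$$E\log\int e^{W(u)-\|u\|_2^2/2}\,dQ=-\tfrac12\|\bar u\|_2^2+O(\rho^4).\tag{14}$$

Put $v=u-\bar u$ and $\theta=W(v)-\langle\bar u,v\rangle-\|v\|_2^2/2$. The left side of (14) equals $-\|\bar u\|_2^2/2+E\log(1+Y)$, where

$$Y=\int e^\theta dQ-1=-V/2+\int(e^\theta-1-\theta)\,dQ .$$

The last expression shows that $Y\ge-1/2$ and $EY^2=O(\rho^4)$. Also $EY=\int e^{-\langle\bar u,v\rangle}dQ-1=O(\rho^4)$, because $\int v\,dQ=0$. This proves (14).

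*One observation from $f_0$.* We claim that

$$P_0\log\int e^{\ell_u}dQ\ge-\tfrac12\|\bar u\|_2^2-C\eta\rho^2,\tag{15}$$

and that for $F=A$ the left side is also at most $-\tfrac12\|\bar u\|_2^2+C\eta\rho^2$.

For the linear prior, the left side is $-\int f_0\{x-\log(1+x)\}$, with $x=\bar u/f_0\ge-2\eta$. We have $x-\log(1+x)\le(1+C\eta)x^2/2$ for all $x\ge-2\eta$, however large. We also have $x-\log(1+x)\ge(1-C\eta)x^2/2$ for $|x|\le2\eta$. Both claims follow.

For the exponential prior,

$$\ell_u=u-P_0u-D(f_0,f_u),\qquad D(f_0,f_u)=\log P_0e^{u-P_0u}.$$

Here $|P_0u|=|\int u(f_0-1)|\le C\eta\rho$. Since $u\le\eta$ and $e^x-1-x\le x^2e^{\max(x,0)}/2$,

$$0\le D(f_0,f_u)\le\tfrac12\|u\|_2^2+C\eta\rho^2 .$$

On $A$, Taylor's theorem gives $D(f_0,f_u)=\tfrac12\|u\|_2^2+O(\eta\rho^2)$.

Let $\bar\ell=\int\ell_u\,dQ$. On either set, $\ell_u-\bar\ell=u-\bar u+O(\eta\rho)$ uniformly. This difference is $O(\eta)$ and has $Q$-mean zero, so

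$$\log\int e^{\ell_u}dQ=\bar\ell+\tfrac12(1+O(\eta))\int(\ell_u-\bar\ell)^2dQ .\tag{16}$$

The $P_0$ expectation of (16) is $-\int D(f_0,f_u)\,dQ+V/2+O(\eta\rho^2)$. Both claims follow again.

*Replacement.* Write $\sqrt n\,W=W_1+\dots+W_n$, with independent copies $W_i$ of $W$. Replace the factors $e^{W_i(u)-\|u\|_2^2/2}$ by $e^{\ell_u(X_i)}$, one at a time. At step $i$, condition on the other $n-1$ factors, and let $Q$ be proportional to their product times $\nu$ on $F$. Summing the differences between (14) and (15) gives

$$E\log\mathcal L_n(B)\ge E\log\mathcal G_n(B)-C\eta L,\qquad E\log\mathcal L_n(A)\le E\log\mathcal G_n(A)+C\eta L.\tag{17}$$

*Concentration.* As a function of $(Z_j)$, $\log\mathcal G_n(F)$ is $\sqrt L$-Lipschitz under square summable shifts. By Gaussian concentration, it differs from its mean by more than $\eta L$ with probability at most $2e^{-\eta^2L/2}<1/4$. The hypothesis of the lemma therefore implies

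$$E\log\mathcal G_n(A)-E\log\mathcal G_n(B)\le-\Delta+2\eta L .\tag{18}$$

Deleting $X_i$ changes $\log\mathcal L_n(F)$ by $Y_i=\log\int e^{\ell_u(X_i)}dQ$, where $Q$ depends only on the other observations. Directly for the linear prior, and by (16) for the exponential prior,

$$|Y_i|\le C\int|u(X_i)|\,dQ+C\rho .$$

Thus $|Y_i|\le C\sqrt L$ and $E(Y_i^2\mid X_k,\,k\ne i)\le CL/n$. The Doob martingale of $\log\mathcal L_n(F)$ has increments $E(Y_i\mid X_{1:i})-E(Y_i\mid X_{1:i-1})$. These are bounded by $C\sqrt L$ and have total conditional variance at most $CL$.

By Freedman (1975), a martingale with increments bounded by $a$ and total conditional variance at most $v$ moves by $x$ or more with probability at most $2\exp\{-x^2/(2v+2ax)\}$. Hence $\log\mathcal L_n(F)$ is within $\eta L$ of its mean, except with probability $2\exp(-c_1\eta^2\sqrt L)$. Combining this with (17), (18) and $\Pi_n(A)\le\mathcal L_n(A)/\mathcal L_n(B)$ finishes the proof. ∎

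*Proof of Theorem 1.* Condition (1) was checked in Section 2, and the last two assertions follow from Proposition 1.

Take $J$, $M$ and $B_n$ from Step 2 with the present sign $s$. Put $\gamma=(I-J)/3$, and let $c_0$ be the corresponding constant $c$ in (10). Let $M_1=\max\{M,8(C_0+I)\}$, and choose $\eta\le\min(\eta_0,1/4)$ with

$$C_1\eta M_1\le\gamma/2,\qquad C_1\eta\le1/32 .$$

None of these constants depends on $\zeta$. Fix $\zeta$ with $\|h_\zeta\|_\infty\le\eta$ for which (10), (12) and (13) hold, and put $U=\{\|u\|_\infty\le\eta\}$. By the bounds on $S_n$ in Step 2.2, for large $n$ the set $B_n$ meets the conditions on $B$ in Lemma 4 for every $L\ge M_1K$.

For $l\ge1$, apply Lemma 4 with $L=2^lM_1K$, $B=B_n$ and

$$A=U\cap\{L/2<n\|u\|_2^2\le L\}.$$

This set is empty unless $L\le2n\eta^2$. By (12) and (13) we may take $\Delta=L/16$, since $L/8-(C_0+I)K\ge L/16$. Thus $\Pi_n(A)\le e^{-L/32}$, outside events whose probabilities are summable over $l$ and $n$. Consequently

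$$\Pi_n\big(U\cap\{n\|u\|_2^2>M_1K\}\big)\to0\quad\text{a.s.}\tag{19}$$

Next take $L=M_1K$ and $A=U\cap\{n\|u\|_2^2\le L,\ \|u\|_r\le c_0\varepsilon_{n,r}\}$. By (10) and (12) we may take $\Delta=\gamma K$. So $\Pi_n(A)\le e^{-\gamma K/2}$ eventually, almost surely. With (19) this gives

$$\Pi_n\big(U\cap\{\|u\|_r\le c_0\varepsilon_{n,r}\}\big)\to0\quad\text{a.s.}\tag{20}$$

For the linear prior, $u=f-f_0$. For the exponential prior, $u=\ell_u-\int\ell_u$ and $\ell_u=u-\log P_0e^u$. In both cases a sufficiently small supremum ball about $f_0$ corresponds to a subset of $U$. Moreover, on $U$ the norms $\|f-f_0\|_r$ and $\|u\|_r$ are comparable up to absolute constants.

(1) If $\beta\le1$, then $\varepsilon_{n,\infty}\ge1$. By (20), $\Pi_n(\|u\|_\infty\le\min(\eta,c_0))\to0$ almost surely, which proves the claim.

(2) Let $\beta>1$. We must show that $\Pi_n(U)\to1$ and control the high frequencies. For this we use the testing argument of Ghosal et al. (2000).

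Consider the set $\mathcal E_n$ on which

$$|y_j|\le b\ \text{ for }|j|\le K,\qquad\sum_{|j|>K}(|y_j|+y_j^2)\le CK .$$

Since $\beta>1$, we have $\sum_{|j|>K}\lambda_j=O(K)$. So the second condition has $\nu$ probability at least $1/2$ when $C$ is large. Therefore

$$\nu(\mathcal E_n)\ge\tfrac12\prod_{1\le|j|\le K}(c/\lambda_j)\ge e^{-CK}.\tag{21}$$

On $\mathcal E_n$ we have $\|u\|_\infty\le C\varepsilon_{n,\infty}\to0$, and both $D(f_0,f_u)$ and $P_0\ell_u^2$ are $O(K/n)$. By Jensen's inequality,

$$\log\mathcal L_n(\mathcal E_n)\ge\log\nu(\mathcal E_n)+\sum_i\bar\ell(X_i),$$

where $\bar\ell$ is the $\nu$-average of $\ell_u$ over $\mathcal E_n$. Bernstein's inequality for bounded variables now gives a constant $C_2$ such that, almost surely,

$$\mathcal L_n(\mathcal E_n)\ge e^{-C_2K}\quad\text{for all large }n.\tag{22}$$

Let $\mathcal F_n=\{\sum_{|j|>K}|y_j|\le C_3K\}$. For $|j|>K$, Jensen's inequality gives $\int e^{\kappa|y_j|}d\nu\le e^{C\lambda_j}$. Hence, for $C_3$ large,

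$$E\mathcal L_n(\mathcal F_n^c)\le\nu(\mathcal F_n^c)\le e^{-(C_2+2)K}.$$

By (22), Markov's inequality and the Borel–Cantelli lemma, $\Pi_n(\mathcal F_n)\to1$ almost surely. On $\mathcal F_n$ the frequencies above $K$ contribute at most $\sqrt2C_3\varepsilon_{n,\infty}$ to $\|u\|_\infty$. By the Cauchy–Schwarz inequality,

$$\|u\|_\infty\le\sqrt{2K}\,\|u\|_2+\sqrt2\,C_3\,\varepsilon_{n,\infty}\quad\text{on }\mathcal F_n.\tag{23}$$

Now let $u\in\mathcal F_n\setminus U$. Put $g=u$ for the linear prior and $g=\ell_u$ for the exponential prior. Since $g-u$ is constant and $u$ has a zero, $\|g\|_\infty>\eta/2$. Moreover $g$ is within $o(1)$, uniformly, of a trigonometric polynomial $P$ of degree at most $K$, and $\|P'\|_\infty\le2\pi K\|P\|_\infty$.

Divide the circle into $\lceil4\pi K\rceil$ equal arcs, and consider an arc containing a maximum of $|P|$. For large $n$, either $g\ge\eta/5$ throughout this arc or $g\le-\eta/5$ throughout it. The ratio of its probabilities under $f_u$ and $f_0$ thus lies outside $(1-2c',1+2c')$, for some $c'>0$ depending only on $\eta$.

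Reject $f_0$ if, for some arc, the ratio of the observed count to its $P_0$ expectation lies outside $(1-c',1+c')$. By Chernoff's bounds, both error probabilities are at most $CKe^{-cn/K}$, uniformly over $\mathcal F_n\setminus U$. In particular, $\mathcal L_n(\mathcal F_n\setminus U)$ times the indicator of acceptance has expectation at most $CKe^{-cn/K}$. Since $n/K=K^{2\beta-1}$ is of larger order than $K$, (22) and the Borel–Cantelli lemma give $\Pi_n(\mathcal F_n\setminus U)\to0$ almost surely.

Thus $\Pi_n(U\cap\mathcal F_n)\to1$, and (20) gives the lower bound. The upper bound for $r=2$ follows from (19), and for $r=\infty$ it then follows from (23). The inequality $\|u\|_r\le\|u\|_2^{2/r}\|u\|_\infty^{1-2/r}$ covers the remaining $r$. ∎

*Proof of Corollary 1.* Take the linear prior with exponent $1$ and coefficient density (5). Let

$$q(x)=\frac12\left(\frac{\sin(\pi x/2)}{\pi x/2}\right)^2,\qquad\text{so that}\qquad\widehat q(t)=(1-|t|/\pi)_+,\qquad\sum_{k\in\mathbb Z}q(x+k)=1 .$$

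Map a density $g$ on the circle to the density $f(x)=g(x_1)\prod_{k=1}^dq(x_k)$ on $\mathbb R^d$, and let $f_0$ be the image of $g\equiv1$.

The translates $\widehat q(\cdot-2\pi j)$ do not overlap, and the $\xi_j$ are bounded. Hence

$$|\widehat f(t)|\le C(1+|t_1|)^{-1}\prod_{k\ge2}\widehat q(t_k).$$

This gives (3), with a constant depending only on $d$, $\beta$ and $\sigma$. Clearly $f_{0,R}=f_0$ for $R\ge\pi$.

The map preserves $\mathbb L_1$ distances and Kullback–Leibler divergences, and $\|f-f_0\|_\infty\ge c\|g-1\|_\infty$. The posterior for $g$ is the one based on the first coordinates of the data modulo one, and these are uniform. So Theorem 1(1) gives both (1) and the inconsistency.

Finally, all the densities $g$ lie in a compact subset of $\mathbb L_2$, on which weak and $\mathbb L_2$ convergence agree. Schwartz's theorem therefore gives $\mathbb L_1$ consistency. ∎

## 5 Discussion

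For the class (3), inequality (2) gives away nothing in the smoothness threshold. Its quantitative form (23) also gives the exact supremum rate in Theorem 1(2). Although it treats the frequencies as if they were in phase, the posterior aligns them well enough to attain that bound up to a constant. Corollary 1 also shows that, within this class, supremum consistency is strictly more demanding than $\mathbb L_1$ consistency.

The general theorems of Giné and Nickl (2011) are sharp as well. Take $\beta>1$ and the linear prior with coefficients (5), and move it to $\mathbb R$ as in Corollary 1. Their prior mass condition holds at a multiple of $\varepsilon_{n,2}$ by (21). By (3) and the Hausdorff–Young inequality, a smooth frequency cutoff at order $K$ has $\mathbb L_r$ error $O(\varepsilon_{n,r})$ on the whole support of the prior, and that support is uniformly bounded. Their Theorem 2 for $r=\infty$, and their Theorem 3 for $2\le r<\infty$, then give the upper bound $\varepsilon_{n,r}$. Theorem 1 shows that it is attained.

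Several questions remain. Our positive result for Gaussian coefficients is proved only in white noise. For $\beta<1$, Proposition 2 shows that the white noise error at a biased pair grows at least like $n^{(1-\beta)/(2\beta)}$, whereas for densities we prove only that it stays away from zero. Lastly, the true densities in Theorem 1 are close to uniform, and we have not treated hyperpriors on the scale or on $\beta$.

## References

Arbel, J., Gayraud, G. and Rousseau, J. (2013). Bayesian optimal adaptive estimation using a sieve prior. *Scandinavian Journal of Statistics* 40, 549–570.

Barron, A., Schervish, M. J. and Wasserman, L. (1999). The consistency of posterior distributions in nonparametric problems. *Annals of Statistics* 27, 536–561.

Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electronic Journal of Statistics* 2, 1281–1299.

Castillo, I. (2014). On Bayesian supremum norm contraction rates. *Annals of Statistics* 42, 2058–2091.

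Chae, M. and Walker, S. G. (2017). A novel approach to Bayesian consistency. *Electronic Journal of Statistics* 11, 4723–4745.

Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.

Diaconis, P. and Ylvisaker, D. (1979). Conjugate priors for exponential families. *Annals of Statistics* 7, 269–281.

Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability* 3, 100–118.

Ghosal, S., Ghosh, J. K. and Ramamoorthi, R. V. (1999). Posterior consistency of Dirichlet mixtures in density estimation. *Annals of Statistics* 27, 143–158.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Annals of Statistics* 28, 500–531.

Giné, E. and Nickl, R. (2011). Rates of contraction for posterior distributions in $L^r$-metrics, $1\le r\le\infty$. *Annals of Statistics* 39, 2883–2911.

Ho, N. and Walker, S. G. (2022). Bayesian consistency with the supremum metric. arXiv:2201.03447.

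Hoffmann, M., Rousseau, J. and Schmidt-Hieber, J. (2015). On adaptive posterior concentration rates. *Annals of Statistics* 43, 2259–2295.

Korada, S. B. and Montanari, A. (2011). Applications of the Lindeberg principle in communications and statistical learning. *IEEE Transactions on Information Theory* 57, 2440–2450.

Körner, T. W. (1996). Divergence of decreasing rearranged Fourier series. *Annals of Mathematics* 144, 167–180.

Naulet, Z. (2022). Adaptive Bayesian density estimation in sup-norm. *Bernoulli* 28, 1284–1308.

Schwartz, L. (1965). On Bayes procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 4, 10–26.

Temlyakov, V. N. (1998). Greedy algorithm and $m$-term trigonometric approximation. *Constructive Approximation* 14, 569–587.

Walker, S. G. (2004). New approaches to Bayesian consistency. *Annals of Statistics* 32, 2028–2043.
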